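# A short proof that higher-order probabilistic programs denote positive contractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dahlqvist and Kozen interpret a higher-order probabilistic language in regular ordered Banach spaces. Their main theorem says that every program denotes a positive operator of norm at most 1. We give an elementary proof in which one operation on measures handles both branching and conditioning, and a telescoping sum handles loops. The theorem is false for the semantic clauses exactly as printed, since two of them produce operators of norm at least 2 and two others are not always defined. We repair these four clauses and prove the theorem for every well-typed program.

## I. Introduction

A probabilistic program may lose mass by diverging, but it should never create mass or produce negative probabilities. Kozen [1] proved this for a first-order imperative language by showing that its programs denote *positive contractions*, that is, positive linear operators of norm at most 1. Dahlqvist and Kozen [2] extended the model to higher types and Bayesian conditioning. Their main result [2, Th. 22, 23] is that every typing derivation still denotes a positive contraction between the appropriate spaces.

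The final induction in [2] is brief, but it rests on a large body of theory. Tensor types use Fremlin's tensor product of Banach lattices, Bochner integrals and vector measures. Control flow uses the order-completeness of AL spaces and of operator spaces, together with the fixed-point argument of [1]. Conditioning uses Köthe duality.

We replace all of this by three short arguments.

- A computation with step functions shows that every type without arrows denotes a band of measures.
- On such a band, a positive functional $p$ *reweights* a measure $\nu$ into the measure $B\mapsto p(\nu|_B)$, whose mass is $p(\nu)$. This identity gives the norm bounds for both guards and Bayesian inversion.
- The masses leaving a loop in successive rounds are bounded by the terms of a telescoping series, so loops converge in norm.

Apart from scalar measure theory, we assume only that the tensor and function spaces in the statement are regular ordered Banach spaces. No lemma of [2] is used.

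The literal statement of [2] cannot be proved. For instance, its clauses give `if coin then 0 else 1` total mass 2. Theorem 8 keeps every typing rule and the full conclusion, but corrects the semantics of guards, of the parameter of `observe`, of measures on measures, and of assignment. In §IV-D we show why each correction is needed, and what the same proof gives for the printed clauses.

*Related works:* All references to [2] are to the arXiv text. We make no claim about the clauses of the later version [3], which adds an exponential comonad. Reweighting is a form of the *assert* map of effectus theory, where it already serves for both branching and conditioning [4], [5]. The closest work on guards is that of Dahlqvist [6], who interprets conditionals by contractions $V\to V\oplus_1V$ and treats arbitrary guards on a large class of spaces. Our splittings are positive maps of this kind, and we claim no novelty for that idea. The view of Bayesian inversion as an adjoint comes from [7], [8]. Proposition 2 adapts the classical computation of the tensor product of two $L_1$ spaces [9], [10], and the series for loops is that of [1]. Our contribution is the short route from these ideas to the whole theorem, together with the counterexamples.

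Proofs are collected in the Appendix.

## II. Background

### A. Regular ordered Banach spaces

A real Banach space ordered by a closed cone is *regular* if

- **R1** $\pm x\le y$ implies $\|x\|\le\|y\|$;
- **R2** $\|x\|=\inf\{\|y\|:\pm x\le y\}$.

By R2, every vector is a difference of positive vectors. If $A$ is positive and $\pm x\le y$, then $\|Ax\|\le\|Ay\|$. Hence *the norm of a positive operator can be computed on positive vectors*. We use both facts without further mention.

The space $[U,V]$ consists of the differences of positive bounded operators, with norm $\inf\{\|B\|:\pm A\le B\}$. For positive $A$ this is the operator norm.

The algebraic tensor product of $U$ and $V$ is ordered by the cone generated by the tensors $u\otimes v$ with $u,v\ge0$. We write $U\otimes V$ for its completion under

$$\|z\|=\inf\Big\{\sum_k\|u_k\|\|v_k\| : u_k,v_k\ge0,\ \pm z\le\sum_k u_k\otimes v_k\Big\},$$

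ordered by the closure of that cone. If $U$ and $V$ are regular ordered Banach spaces, so are $[U,V]$ and $U\otimes V$ [11], [12]. The next result is also known [11], but we include its proof.

**Proposition 1.** *Positive contractions $U\otimes V\to W$ and positive contractions $U\to[V,W]$ both correspond to the bilinear maps $b:U\times V\to W$ such that $b(u,v)\ge0$ and $\|b(u,v)\|\le\|u\|\|v\|$ for $u,v\ge0$. Thus positive contractions form a symmetric monoidal closed category with unit $\mathbb R$.*

### B. Bands of measures

*1) Bands:* Let $\mathcal MX$ be the space of finite signed measures on a measurable space $X$, with the total variation norm. Write $\nu|_B=\nu(\,\cdot\cap B)$. A *band* is a closed subspace $E\subseteq\mathcal MX$ such that $|\nu|\le|\mu|$ and $\mu\in E$ imply $\nu\in E$. Bands are regular: take $y=|x|$ in R2.

For $\mu\ge0$, the Radon–Nikodym theorem gives

$$(\mathcal MX)_\mu:=\{\nu:\nu\ll\mu\}=\{g\mu:g\in L_1(\mu)\}.$$

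Since simple functions are dense in $L_1(\mu)$, this is the smallest band containing $\mu$.

*2) Tensor products:*

**Proposition 2.** *If $E\subseteq\mathcal MX$ and $F\subseteq\mathcal MY$ are bands, then $\mu\otimes\nu\mapsto\mu\times\nu$ extends to an isometric order isomorphism of $E\otimes F$ onto a band in $\mathcal M(X\times Y)$.*

*3) Measures on measures:* Let $K$ be the positive unit ball of $\mathcal MX$. Let $\mathcal GX$ be the set $\mathcal MX$ with the $\sigma$-algebra generated by $K$ and the evaluation maps $\alpha\mapsto\alpha(B)$. The map $\eta:x\mapsto\delta_x$ from $X$ to $\mathcal GX$ is measurable. Following Giry [13], for $\rho\in\mathcal M\mathcal GX$ put

$$(m\rho)(B)=\int_K\alpha(B)\,d\rho(\alpha).$$

**Proposition 3.** *If $E\subseteq\mathcal MX$ is a band, so is $\widehat E=\{\rho\in\mathcal M\mathcal GX:m|\rho|\in E\}$. The pushforward $\eta_*:E\to\widehat E$ and the map $m:\widehat E\to E$ are positive contractions, and $m\eta_*=\mathrm{id}$.*

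### C. Reweighting

*1) Measures:* The following operation is the main tool of the proof.

**Proposition 4.** *Let $p$ be a positive bounded functional on a band $E$. The formula*

$$(p\cdot\nu)(B)=p(\nu|_B)$$

*defines a positive operator $\nu\mapsto p\cdot\nu$ on $E$, and $\|p\cdot\nu\|=p(\nu)$ for $\nu\ge0$.*

*2) Bayesian inversion:* A posterior is obtained by reweighting the prior.

**Proposition 5.** *Let $\mu\ge0$, let $A:(\mathcal MX)_\mu\to\mathcal MY$ be a positive contraction, and put $\nu=A\mu$. There is a unique positive contraction $A^\dagger:(\mathcal MY)_\nu\to(\mathcal MX)_\mu$ such that, for bounded measurable $g$,*

$$A^\dagger(g\nu)(B)=\int g\;dA(\mu|_B).\tag{1}$$

For $g=1_C$, equation (1) is Bayes' rule $A^\dagger(\nu|_C)(B)=A(\mu|_B)(C)$.

*3) Operators:* The language also lets a guard inspect a function. Let $E\subseteq\mathcal MX$ and $F$ be bands, and assume that singletons of $X$ are measurable. For $y\in F$, let $\varepsilon_xy\in[E,F]$ be the operator $\nu\mapsto\nu(\{x\})\,y$. Given a positive bounded functional $p$ on $[E,F]$, put $p_x(y)=p(\varepsilon_xy)$ and

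$$(p\cdot f)(\nu)=\sum_{x:\ \delta_x\in E}\nu(\{x\})\;\big(p_x\cdot f\delta_x\big).\tag{2}$$

**Proposition 6.** *The map $f\mapsto p\cdot f$ is a positive operator on $[E,F]$, and $\|p\cdot f\|\le p(f)$ for $f\ge0$.*

### D. Splittings

A *splitting* of a regular ordered Banach space $V$ is a pair $(P,Q)$ of positive operators on $V$ such that

$$\|Pv\|+\|Qv\|\le\|v\|\qquad(v\ge0).$$

**Proposition 7.** *Let $(P,Q)$ be a splitting of $V$, and let $A,B:V\to W$ and $C:V\to V$ be positive contractions. Then $AP+BQ$ is a positive contraction. Moreover,*

$$Lv=\sum_{n\ge0}Q(CP)^nv$$

*converges absolutely for every $v$. It defines a positive contraction, which is the least positive solution of $L=Q+LCP$.*

## III. The language

We recall the language of [2, §III].

### A. Types

Types are generated by

$$\mathtt T::=\mathtt G\mid(\mathtt T,\mu)\mid\mathtt T\otimes\mathtt T\mid\mathtt T\to\mathtt T\mid\mathtt{MT}.$$

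A ground type $\mathtt G$ names a standard Borel space $G$: a finite set, $\mathbb N^n$, $\mathbb R^n$, or the positive semidefinite $n\times n$ matrices. In particular, `unit` names a point and `bool` names $\{0,1\}$.

*Measure types* are the types built without $\to$. In a *Bayesian type* $(\mathtt T,\mu)$, the type $\mathtt T$ is a measure type and the prior $\mu$ comes with a derivation of $\vdash\mu:\mathtt T$. The *order-complete types* are those of the form $\mathtt S$, $\mathtt{MS}$ or $\mathtt S\to\mathtt S'$, where

$$\mathtt S,\mathtt S'::=\mathtt G\mid(\mathtt G,\mu)\mid(\mathtt G,\mu)\otimes(\mathtt G',\mu').$$

Subtyping is generated by $(\mathtt T,\mu)<:\mathtt T$, with the usual variances for $\otimes$ and $\to$.

A context assigns types to the indices $i\in\mathbb N$, with all but finitely many equal to `unit`. Used as a type, it stands for the tensor product of its entries. A comma denotes disjoint union of contexts, and $\oplus$ denotes the union of contexts that agree on their common support. The context $\Gamma\ominus\Delta$ is $\Gamma$ with the support of $\Delta$ removed.

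### B. Well-typed expressions

| Premises | Conclusion | Conditions |
|---|---|---|
| none | $\vdash c:\mathtt G$ | $c\in G$ |
| none | $[i\mapsto\mathtt T]\vdash x_i:\mathtt T$ | |
| $\Gamma[i\mapsto\mathtt S]\vdash e:\Delta[j\mapsto\mathtt T]$ | $\Gamma[i\mapsto\mathtt S']\vdash e:\Delta[j\mapsto\mathtt T']$ | $\mathtt S'<:\mathtt S$, $\mathtt T<:\mathtt T'$ |
| $\Gamma_k\vdash e_k:\mathtt G_k$ for $1\le k\le n$ | $\Gamma_1,\dots,\Gamma_n\vdash\mathtt{op}(e_1,\dots,e_n):\mathtt T$ | $\mathtt{op}$ has this signature; $\mathtt T$ is $\mathtt G$ or $\mathtt{MG}$ |
| $\Gamma\vdash e:\mathtt T$ | $\Gamma[i\mapsto\mathtt T]\vdash x_i:=e:\mathtt T$ | |
| $\vdash e:\mathtt T$ | $\vdash e:(\mathtt T,e)$ and $[i\mapsto\mathtt T]\vdash x_i:=e:(\mathtt T,e)$ | $\mathtt T$ a measure type |
| $\Gamma\vdash e_1:\mathtt S$ and $\Delta[i\mapsto\mathtt S]\vdash e_2:\mathtt T$ | $\Gamma,\Delta\vdash\mathtt{let}\ x_i=e_1\ \mathtt{in}\ e_2:\mathtt T$ | |
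| $\Gamma_1\vdash e_1:\Delta_1$ and $\Gamma_2\vdash e_2:\Delta_2$ | $\Gamma_1\oplus(\Gamma_2\ominus\Delta_1)\vdash e_1;e_2:(\Delta_1\ominus\Gamma_2)\oplus\Delta_2$ | these unions and $\Delta_1\oplus\Gamma_2$ exist |
| $\Gamma[i\mapsto\mathtt S]\vdash e:\mathtt T$ | $\Gamma\vdash\mathtt{fn}\ x_i.e:\mathtt S\to\mathtt T$ | $i\notin\operatorname{supp}\Gamma$ |
| $\Gamma\vdash e_1:\mathtt S$ and $\Delta\vdash e_2:\mathtt S\to\mathtt T$ | $\Gamma,\Delta\vdash e_2(e_1):\mathtt T$ | |
| $\Gamma\vdash b:\mathtt{bool}$ and $\Gamma\vdash e_1,e_2:\mathtt T$ | $\Gamma\vdash\mathtt{if}\ b\ \mathtt{then}\ e_1\ \mathtt{else}\ e_2:\mathtt T$ | $\Gamma$ order-complete |
| $\Gamma\vdash b:\mathtt{bool}$ and $\Gamma\vdash e:\Gamma$ | $\Gamma\vdash\mathtt{while}\ b\ \mathtt{do}\ e:\Gamma$ | $\Gamma$ order-complete |
| $\Gamma\vdash e:\mathtt T$ | $\Gamma\vdash\mathtt{sampler}(e):\mathtt{MT}$ | $\mathtt T$ a measure type |
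| $\Gamma\vdash e:\mathtt{MT}$ | $\Gamma\vdash\mathtt{sample}(e):\mathtt T$ | $\mathtt T$ a measure type |
| $[i\mapsto(\mathtt S,\mu)]\vdash e:\mathtt T$ | $[i\mapsto(\mathtt S,\mu)]\vdash\mathtt{observe}(e):(\mathtt T,e[x_i/\mu])\to(\mathtt S,\mu)$ | $\mathtt S,\mathtt T$ measure types; $\mathtt S$ order-complete |

*Fig. 1. The typing rules of [2].*

We read the prior $e[x_i/\mu]$ as $\mathtt{let}\ x_i=\mu\ \mathtt{in}\ e$, which is the meaning it receives in [2, §IV-B8].

## IV. Denotational semantics

### A. Semantics of types

We put

$$[\![\mathtt G]\!]=\mathcal MG,\qquad[\![\mathtt S\otimes\mathtt T]\!]=[\![\mathtt S]\!]\otimes[\![\mathtt T]\!],\qquad[\![\mathtt S\to\mathtt T]\!]=\big[[\![\mathtt S]\!],[\![\mathtt T]\!]\big].$$

Using Proposition 2 for tensors, we identify the denotation of each measure type $\mathtt T$ with a band $E\subseteq\mathcal MX$. We then set

$$[\![(\mathtt T,\mu)]\!]=(\mathcal MX)_\mu,\qquad[\![\mathtt{MT}]\!]=\widehat E,$$

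where $\mu$ also stands for the measure $[\![\mu]\!](1)$. Note that $[\![\mathtt{MG}]\!]$ is all of $\mathcal M\mathcal GG$. If $\mathtt T$ is not a measure type, $[\![\mathtt{MT}]\!]$ is the space of finite signed Borel measures on $[\![\mathtt T]\!]$.

A context denotes the tensor product of its entries. Subtyping denotes the inclusion $(\mathcal MX)_\mu\subseteq E$, propagated through the functors $\otimes$ and $[-,-]$.

For each type, fix a default value $s_{\mathtt T}\ge0$ of norm at most 1, with $s_{\mathtt{unit}}=1$. Define the *discarding functional* $\phi_{\mathtt T}$ as total mass on spaces of measures, as $\phi\otimes\phi$ on tensors, and as $f\mapsto\phi_{\mathtt T}(fs_{\mathtt S})$ on $[\![\mathtt S\to\mathtt T]\!]$.

### B. Semantics of expressions

Denotations are attached to derivations. We suppress permutations of tensor factors.

*1) Constants, variables and priors:* We set $[\![c]\!](1)=\delta_c$ and $[\![x_i]\!]=\mathrm{id}$. The subtyping rule composes with the maps above. The two rules with result type $(\mathtt T,e)$ restrict the codomain to the band generated by $[\![e]\!](1)$.

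*2) Built-in operations:* An operation is given by a measurable map $f$ from $G_1\times\dots\times G_n$ to $G$ or to $\mathcal GG$. Its application denotes $f_*\circ([\![e_1]\!]\otimes\dots\otimes[\![e_n]\!])$.

*3) Assignment:* If $\Gamma(i)=\mathtt T$, then $x_i:=e$ denotes $[\![e]\!]$. Otherwise it denotes $[\![e]\!]$ preceded by $t\mapsto\phi_{\mathtt T}(t)s_{\Gamma(i)}$ in slot $i$. For closed $e$ this is $t\mapsto\phi_{\mathtt T}(t)[\![e]\!](1)$.

*4) Sequencing and functions:* A `let` denotes $[\![e_2]\!]\circ(\mathrm{id}\otimes[\![e_1]\!])$, and

$$[\![e_1;e_2]\!]=(\mathrm{id}_{\Delta_1\ominus\Gamma_2}\otimes[\![e_2]\!])\circ([\![e_1]\!]\otimes\mathrm{id}_{\Gamma_2\ominus\Delta_1}).$$

The rules permit shadowing and overlapping unions, for which [2] gives no formula. In those cases we discard an overwritten value with $\phi$ and supply $s$ for a value that has already been consumed. Abstraction denotes currying, and application denotes evaluation after $[\![e_2]\!]\otimes[\![e_1]\!]$.

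*5) Conditionals and loops:* A guard $b$ determines functionals $p(v)=([\![b]\!]v)(\{1\})$ and $q(v)=([\![b]\!]v)(\{0\})$. With $Pv=p\cdot v$ and $Qv=q\cdot v$, put

$$[\![\mathtt{if}\ b\ \mathtt{then}\ e_1\ \mathtt{else}\ e_2]\!]=[\![e_1]\!]P+[\![e_2]\!]Q,\qquad[\![\mathtt{while}\ b\ \mathtt{do}\ e]\!]v=\sum_{n\ge0}Q([\![e]\!]P)^nv.$$

*6) Sampling and conditioning:* We put

$$[\![\mathtt{sampler}(e)]\!]=\eta_*[\![e]\!],\qquad[\![\mathtt{sample}(e)]\!]=m[\![e]\!],\qquad[\![\mathtt{observe}(e)]\!](\rho)=\phi(\rho)\,[\![e]\!]^\dagger.$$

### C. Properties of the semantics

**Theorem 8.** *Every derivation of $\Gamma\vdash e:\mathtt T$ by the rules of Fig. 1 denotes a well-defined positive operator $[\![\Gamma]\!]\to[\![\mathtt T]\!]$ of norm at most 1.*

The proof gives slightly more. We may allow `if` and `while` in every context of measure types, and `observe` for every measure type $\mathtt S$. We may also interpret a guard by any splitting of its context.

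### D. Comparison with the printed semantics

In [2, §IV-B6], the role of $P$ is played by

$$T_bv=\inf\{v':0\le v'\le v,\ p(v')=p(v)\},$$

and that of $Q$ by the analogous map $F_b$. For a deterministic test $p(\nu)=\nu(B)$, both $T_b\nu$ and $p\cdot\nu$ equal $\nu|_B$. For random guards they differ.

**Example 9.** Let `coin` be the closed program that tests whether `sample(normal(0,1))` is positive. Its context denotes $\mathbb R$, and $p(v)=q(v)=v/2$. Hence $T_b=F_b=\mathrm{id}$, and the printed denotation of `if coin then 0 else 1` sends $1$ to $\delta_0+\delta_1$, which has norm 2. Ours sends it to $\frac12(\delta_0+\delta_1)$.

For `observe`, write $A=[\![e]\!]$ and $\nu=A\mu$. Take a parameter $\rho\ge0$ bounded by a multiple of $\mu$. The composite in [2, §IV-B8] turns $g\nu$ into the functional $\tau\mapsto\int g\,d\tau$, composes it with $A$, and represents the result as a measure relative to $\rho$. Its output is therefore

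$$B\mapsto\int g\;dA(\rho|_B).$$

At $\rho=\mu$ this is (1), so $A^\dagger$ is the Köthe adjoint of [2]. The two clauses thus agree when the parameter is the prior and the prior is a probability measure. At other parameters the printed clause can increase mass.

**Example 10.** Let $\mu$ be `coin`, let $e=x_i$, and take $\rho=\delta_1$. Then $\nu=\mu$, and $\delta_1=g\nu$ for $g=2\cdot1_{\{1\}}$. The printed clause sends the unit vector $\rho$ to an operator that maps $\delta_1$ to $2\delta_1$.

**Remark 11.** The other two corrections concern clauses that are not always defined.

(a) In [2], $[\![\mathtt{MT}]\!]$ uses the Borel sets of the norm, and `sampler` pushes forward along $\eta$. But any set of Dirac measures on $\mathbb R$ is norm closed, so $\eta$ is not measurable for that $\sigma$-algebra. Moreover, the band of a Gaussian contains no Dirac measures. The space $\widehat E$ resolves both problems. Every norm-Borel built-in operation is still measurable into $\mathcal GG$.

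(b) Assignment in [2] uses a strictly positive functional on each type [2, Th. 17]. None exists on $[\![\mathtt{real}\to\mathtt{unit}]\!]$. Indeed, finite sums of distinct elements $\nu\mapsto\nu(\{x\})$ lie below $\nu\mapsto\nu(\mathbb R)$, so a positive functional vanishes on all but countably many of them. Also, the printed formula for $\Gamma(i)=\mathtt T$ has an extra factor $\phi(t)$, which makes it quadratic in $t$. We have dropped this factor and the requirement of strict positivity.

The proof also covers the printed semantics wherever these defects are avoided.

**Proposition 12.** *Use the clauses of [2], with assignment and overlapping contexts read as in §IV-B. Suppose that, in a derivation and in those of its priors,*

- *each use of* `sample` *or* `sampler` *defines a map of the stated type;*
- *each pair $(T_b,F_b)$ is a splitting;*
- `observe` *occurs only in the form $\mathtt{let}\ x_i=\mu\ \mathtt{in}\ \mathtt{observe}(e)$, with $\mu$ its prior.*

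*Then the derivation denotes a positive contraction.*

Finally, formula (2) retains only the arguments at which a guard calls a function with positive probability. Branching on a variable of function type can therefore lose mass. We claim the norm bound in such contexts, but not agreement with an operational semantics.

## Appendix

### A. Proofs

*Proof of Proposition 1.* The linearization $\bar b$ of such a map $b$ is positive. If $\pm z\le\sum u_k\otimes v_k$ with $u_k,v_k\ge0$, then R1 gives $\|\bar bz\|\le\sum\|u_k\|\|v_k\|$. So $\bar b$ extends to a positive contraction on $U\otimes V$. Conversely, $(u,v)\mapsto u\otimes v$ satisfies the two conditions, and hence so does its composite with a positive contraction.

For $u\ge0$, the conditions on $b$ say exactly that $b(u,-)$ is positive with norm at most $\|u\|$. This gives the second correspondence. The unit and symmetry isomorphisms follow from the first correspondence. Associativity follows because, by currying, positive contractions out of either bracketing correspond to the trilinear maps satisfying the analogous conditions. ∎

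*Proof of Proposition 2.* By Proposition 1, the product of measures induces a positive contraction $j:E\otimes F\to\mathcal M(X\times Y)$. Let $H$ be the union of the bands $(\mathcal M(X\times Y))_{\mu\times\nu}$ over positive $\mu\in E$ and $\nu\in F$. Countably many positive members of a band are absolutely continuous with respect to a single member, namely a convergent weighted sum of them. Hence each countable subset of $H$ lies in one band of the union, and $H$ is a band.

A *step tensor* is a tensor

$$z=\sum_{k,l}c_{kl}\;\mu|_{A_k}\otimes\nu|_{B_l},$$

where $\mu\in E$ and $\nu\in F$ are positive and $(A_k)$, $(B_l)$ are finite measurable partitions. The rectangles $A_k\times B_l$ are disjoint, so

$$\|z\|\le\sum_{k,l}|c_{kl}|\,\mu(A_k)\nu(B_l)=\|jz\|\le\|z\|.$$

Step tensors are dense. Indeed, given a finite sum $\sum\alpha_r\otimes\beta_r$, take $\mu=\sum|\alpha_r|$ and $\nu=\sum|\beta_r|$, and approximate the densities of the $\alpha_r$ and of the $\beta_r$ by simple functions on common partitions. The resulting tensors converge, since Jordan decomposition gives $\|\alpha\otimes\beta\|\le\|\alpha\|\|\beta\|$ for signed measures.

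Thus $j$ is an isometry into $H$, and it maps the positive cone onto a closed set. The measures $jz$ with all $c_{kl}\ge0$ are dense in the positive cone of $H$, because finite unions of rectangles form an algebra generating the product $\sigma$-algebra. So $j$ maps cone onto cone, and is an order isomorphism onto $H$. ∎

*Proof of Proposition 3.* For $\rho\ge0$, monotone convergence shows that $m\rho$ is a positive measure, and its mass is at most $\rho(K)$. Pushforward preserves positivity and mass. So $m$ and $\eta_*$ are positive contractions between the full spaces of measures, and $(m\eta_*\nu)(B)=\int\delta_x(B)\,d\nu=\nu(B)$.

The map $\rho\mapsto m|\rho|$ is continuous, subadditive, absolutely homogeneous and monotone in $|\rho|$. Hence $\widehat E$ is a band. Finally, $|m\rho|\le m|\rho|$ gives $m\widehat E\subseteq E$, and $m|\eta_*\nu|\le m\eta_*|\nu|=|\nu|$ gives $\eta_*E\subseteq\widehat E$. ∎

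*Proof of Proposition 4.* Let $\nu\ge0$. If $B$ is the disjoint union of sets $B_n$, then $\nu|_B=\sum\nu|_{B_n}$ in norm, so $p\cdot\nu$ is countably additive. It satisfies $0\le p\cdot\nu\le\|p\|\nu$ and therefore lies in $E$. Its mass is $p(\nu)$. The formula is linear in $\nu$, which covers signed measures. ∎

*Proof of Proposition 5.* For bounded $g\ge0$, the right side of (1) is $(p_g\cdot\mu)(B)$, where $p_g(\alpha)=\int g\,dA\alpha$. By Proposition 4, it defines a positive element of $(\mathcal MX)_\mu$ of norm

$$p_g(\mu)=\int g\,d\nu=\|g\nu\|.$$

For signed bounded $g$, writing $g=g^+-g^-$ gives norm at most $\|g\nu\|$. So (1) is linear in $g\nu$, depends only on $g\nu$, and extends uniquely by density. The extension is positive because every nonnegative density is the $L_1$ limit of its truncations. ∎

*Proof of Proposition 6.* The map $y\mapsto\varepsilon_xy$ is a positive contraction, so Proposition 4 applies to $p_x$. Let $f\ge0$ and $\delta_x\in E$. Since $\nu(\{x\})\delta_x\le\nu$ for all $\nu\ge0$, we have $\varepsilon_x(f\delta_x)\le f$. Therefore

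$$\|p_x\cdot f\delta_x\|=p\big(\varepsilon_x(f\delta_x)\big)\le p(f).$$

As $\sum_x|\nu(\{x\})|\le\|\nu\|$, the series (2) converges absolutely and defines a positive operator of norm at most $p(f)$. Each term is linear in $f$, which covers differences of positive operators. ∎

*Proof of Proposition 7.* Let $v\ge0$. Then $APv+BQv$ is positive, with norm at most $\|Pv\|+\|Qv\|\le\|v\|$.

For the series, put $v_n=(CP)^nv\ge0$. Then

$$\|Qv_n\|\le\|v_n\|-\|Pv_n\|\le\|v_n\|-\|v_{n+1}\|.$$

Summing gives $\sum_n\|Qv_n\|\le\|v\|$. The series thus converges absolutely on positive vectors, and hence on all vectors. Since the cone is closed, $L$ is a positive contraction.

Shifting the index gives $L=Q+LCP$. Any positive solution $L'$ satisfies $L'=\sum_{n<N}Q(CP)^n+L'(CP)^N$. It therefore dominates every partial sum, and so it dominates $L$. ∎

*Proof of Theorem 8.* We use simultaneous induction on types and derivations. Along with the theorem, we show that types denote regular ordered Banach spaces, that measure types denote bands, and that each $\phi_{\mathtt T}$ is a positive contraction.

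*Types.* The assertions follow from §II-A and Propositions 1–3. For $(\mathtt T,\mu)$, the induction hypothesis makes $\mu$ a positive element of the band $[\![\mathtt T]\!]$, so $(\mathcal MX)_\mu$ is a band contained in $[\![\mathtt T]\!]$.

*Clauses 1–4.* These are built from the denotations of the premises, pushforwards, inclusions, the functionals $\phi$, and maps $\lambda\mapsto\lambda v$ with $v\ge0$ and $\|v\|\le1$. All of these are positive contractions. They are combined using only the monoidal closed structure, so Proposition 1 applies. In the rules with result type $(\mathtt T,e)$, the range consists of multiples of $[\![e]\!](1)$ and so lies in the required band.

*Clause 5.* An order-complete context denotes either a band or a space $[E,F]$ in which $E$ and $F$ are bands over standard Borel spaces. By Proposition 4 or 6, $P$ and $Q$ are positive operators, and for $v\ge0$,

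$$\|Pv\|+\|Qv\|\le p(v)+q(v)=\|[\![b]\!]v\|\le\|v\|.$$

So $(P,Q)$ is a splitting, and Proposition 7 handles both `if` and `while`.

*Clause 6.* Proposition 3 handles `sampler` and `sample`. For `observe`, the prior $e[x_i/\mu]$ denotes $[\![e]\!]\mu$. By Proposition 5, $[\![e]\!]^\dagger$ is then a positive element of norm at most 1 in the required function space. Hence $\rho\mapsto\phi(\rho)[\![e]\!]^\dagger$ is a positive contraction. ∎

*Proof of Proposition 12.* Repeat the preceding induction. The printed $[\![\mathtt{MT}]\!]$ is a full space of measures, hence a band. Where they are defined, `sampler` and `sample` are a pushforward and an average over $K$, and both preserve positivity without increasing mass. Proposition 7 applies to $(T_b,F_b)$ by hypothesis. At its prior, `observe` denotes $A^\dagger$, which is a positive contraction by Proposition 5. The other cases are unchanged. ∎
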